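# Gradient Guidance beyond Linear Scores: Global Convergence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient guidance steers a pre-trained diffusion model toward high values of a concave, $L$-smooth objective. Guo et al. (2024) proved that guidance alone reaches a regularized optimum when the regularization weight exceeds $L$, and that guidance with fine-tuning reaches the global optimum at rate $\tilde O(1/K)$. Both results assume a linear score, that is, a Gaussian model. This paper removes that assumption and improves the rate. For a class containing every Gaussian and every compactly supported model, a finite-difference form of the guidance reaches the regularized optimum for every positive weight. It reaches the global optimum at rate $O(1/K^2)$, up to an entropy factor, without fine-tuning or sample batches. This rate is optimal among deterministic methods, both in gradient evaluations and in score evaluations. We then return to the original guidance and show that a nonlinear score can trap it at every strength. Even so, the original fine-tuning algorithm, run with an unrestricted score class and finite batches, converges globally for every compactly supported model. Its rate is $\tilde O(1/K)$ when small balls have polynomial mass.

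## 1 Introduction

A diffusion model learns which samples are plausible, and guidance lets a user favor some of them at inference time. A widely used recipe predicts the clean sample from the noisy one and differentiates a loss through that prediction [2]. Guo, Yuan, Yang, Chen and Wang [1] analyzed this *look-ahead guidance* as an optimization method. They measure a guided model by the value of a concave, $L$-smooth objective $f$ at the mean $\mu_K$ of its output after $K$ gradient queries.

**Problem and Challenges.** Theorem 2 of [1] shows that, without fine-tuning, $\mu_K$ approaches the maximizer of $f$ minus a quadratic penalty of weight $\lambda>L$. Theorem 3 of [1] shows that fine-tuning on generated batches removes the penalty, with error $O(dL^2K^{-1}\log K\log(K/\delta))$ in latent dimension $d$ with probability $1-\delta$. Both proofs require a linear score, which makes the model Gaussian whatever the training data. For a nonlinear score the guided law has no closed form, and it is a biased version of the intended reweighting. Four questions arise.

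*(i)* Does look-ahead guidance still optimize when the score is nonlinear? *(ii)* Which regularizer does a general model impose, and is $\lambda>L$ necessary? *(iii)* What is the best possible rate? *(iv)* Does fine-tuning converge when every round is biased?

**Scope and Contribution.** As in [1], we work in continuous time and evaluate $f$ at the output mean. We assume that the pre-trained score is the exact score of some law $P$, which need not be the data law.

- **Exhibit a failure of look-ahead guidance.** For three points in the plane and a linear objective, no strength schedule and no nonnegative target finds the optimum (Proposition 1).
- **Identify the regularizer of a general model.** A secant form of the guidance converges geometrically to the optimum regularized by the Cramér transform $I$ of $P$. This holds for every $\lambda>0$, and the whole output law converges (Theorem 1).
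- **Obtain the optimal global rate without fine-tuning.** The same algorithm satisfies $f(x)-f(\mu_K)\le4LI(x)/(K+1)^2$ for every $x$ (Theorem 2). A lower bound matches this up to a constant (Theorem 3).
- **Prove that the original fine-tuning algorithm converges.** Algorithm 2 of [1], with its own guidance and an unrestricted score class, reaches the global optimum for every compactly supported model (Theorem 4).

## 2 Related Works

**Optimization with Guided Diffusion.** Zhang et al. [3] take a gradient step inside the denoiser. They prove geometric convergence for strongly convex minimization, with Gaussian data or with a density bounded above and below on a convex body. On manifolds, they and Kharitenko et al. [4] prove stationarity. Those guarantees concern individual iterates and are not implied by ours. Ours need neither strong concavity nor regularity of the support. For general functionals of the output law, Kawata et al. [5] obtain an $O(1/K)$ rate for regularized dual averaging, and Takakura et al. [6] prove global convergence under log-Sobolev-type conditions.

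**Exact and Biased Guidance.** Moitra, Risteski and Rohatgi [7] showed that shifting the argument of the score samples a linear exponential tilt exactly. Our Lemma 1 rests on their identity. Porteous et al. [8] express the bias of look-ahead guidance by a Feynman–Kac formula, of which (10) below is an instance; see also [9]. Jiao, Chen and Li [10] show that guidance improves the expected reward, in the spirit of Lemma 3(c). Ferbach et al. [11] analyze retraining on samples curated by a reward, where the reweighting is explicit. The new step in Theorem 4 is to control the guidance bias on rare sets over many rounds.

**Tools from Optimization and Probability.** Algorithm 1 applies Nesterov's accelerated scheme [12], in the form given by Tseng [13], to exponential tilts. Its analysis is the usual estimate-sequence argument, and our observation is that one denoiser evaluation performs its mirror step. The Cramér transform is a familiar regularizer in maximum entropy on the mean [14]. Bounding the covariance of all tilts is a standard route to entropic stability [15]. Theorem 3 uses Nesterov's quadratic chain [16], split between two oracles as in [17]. The weights in Theorem 4 borrow the idea of mixing past posteriors [18].

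## 3 Preliminaries: Guided Diffusion and Localization

**Forward and Backward Processes.** Put $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. For $X\sim P$ and an independent standard Gaussian $Z$, let $p_t$ be the density of $\alpha_tX+\sqrt{h_t}Z$. The score is $s(x,t)=\nabla\log p_t(x)$, and the denoiser is $m_t(x)=(x+h_ts(x,t))/\alpha_t$. Guided generation runs

$$dX^{\leftarrow}_t=\big[\tfrac12X^{\leftarrow}_t+s(X^{\leftarrow}_t,T-t)+\mathtt G(X^{\leftarrow}_t,T-t)\big]dt+d\overline W_t .$$

The look-ahead guidance of [1], with gradient $g$, target $y$ and strength $\beta(t)$, is

$$\mathtt G_{loss}(x,t)=-\beta(t)\,\nabla_x\big(y-g^\top m_t(x)\big)^2 .$$

**Change of Time.** Define $P_{\theta,u}(dx)\propto e^{\theta^\top x-u|x|^2/2}P(dx)$. Write $\mathsf m(\theta,u)$ for its mean and $\mathsf C(\theta,u)=\nabla_\theta\mathsf m(\theta,u)$ for its covariance. With $u=\alpha_t^2/h_t$, Bayes' rule gives $m_t(x)=\mathsf m(\alpha_tx/h_t,u)$. Let $Y_u$ be $\alpha_t/h_t$ times the state at noise level $t$. The backward process becomes

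$$dY_u=\big[\mathsf m(Y_u,u)+(h_t/\alpha_t)\,\mathtt G\big]du+dW_u,\qquad (h_t/\alpha_t)\,\mathtt G_{loss}=2\beta\,(y-g^\top\mathsf m)\,\mathsf Cg. \tag{1}$$

Following [1], we take $T\to\infty$. Thus (1) starts at $Y_0=0$, and its *output* is $\lim_{u\to\infty}Y_u/u$.

We use the standard description of the unguided process [19]. If $\mathtt G=0$, then $Y$ has the law of $(uX+W'_u)_{u\ge0}$, where $X\sim P$ and $W'$ is an independent Brownian motion. Its output is $X$. In the filtration $\mathcal F_u$ of $Y$, we have $\mathsf m(Y_u,u)=\mathbb E[X\mid\mathcal F_u]$ and $d\mathsf m=\mathsf C\,dW$.

**Notations.** The mean of a law $Q$ is $\mu(Q)$, and $|\cdot|$ is the Euclidean norm. We write

$$P_\theta=P_{\theta,0},\qquad \Lambda(\theta)=\log\mathbb E_Pe^{\theta^\top X},\qquad I(x)=\sup_\theta\{\theta^\top x-\Lambda(\theta)\}.$$

The latent subspace is $\mathcal V\subseteq\mathbb R^D$, with dimension $d$ and orthogonal projector $\Pi_{\mathcal V}$. Given $\Sigma\succeq0$ with range $\mathcal V$, set $\|x\|^2=x^\top\Sigma^{+}x$ on $\mathcal V$ and $\|g\|_*^2=g^\top\Sigma g$. Components of a gradient orthogonal to $\mathcal V$ affect none of our constructions.

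## 4 Gradient Guidance with a Nonlinear Score

### 4.1 General Pre-trained Models

**Assumption 1 (Model).** The pre-trained score is the score of a law $P$ on $\mathcal V$. For every $\theta$, $\Lambda(\theta)<\infty$ and $\operatorname{Cov}(P_\theta)\preceq\Sigma$.

**Assumption 2 (Objective).** On $\mathcal V$, the function $f$ is concave and satisfies $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$, where $L>0$.

A linear score trained on data with mean $\bar\mu$ and covariance $\bar\Sigma$ is the score of $\mathcal N(\bar\mu,\bar\Sigma)$ [1]. The setting of [1] is therefore the case $\Sigma=\bar\Sigma$, in which $I(x)=\frac12\|x-\bar\mu\|^2$.

Assumption 1 also holds for *every* law whose support has finite Euclidean diameter $\Delta_2$, with $\Sigma=(\Delta_2^2/4)\Pi_{\mathcal V}$. It is preserved by convolution, so it covers finite Gaussian mixtures with a shared covariance.

For compactly supported $P$ other than a point mass, let $\mathcal C=\operatorname{conv}(\operatorname{supp}P)$. This is the set of means attainable without leaving the support, so the global optimum is $f^*=\max_{\mathcal C}f$. Let $\Delta$ be the diameter of $\mathcal C$ and $\mathbb B(x,\rho)$ the closed ball, both in $\|\cdot\|$. Define

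$$\Gamma=\max\Big\{L\Delta^2,\ \Delta\max_{\mathcal C}\|\nabla f\|_*\Big\},\qquad H_\varepsilon=\log\frac1\varepsilon+\sup_{x\in\operatorname{supp}P}\log\frac1{P(\mathbb B(x,\varepsilon\Delta/100))}.$$

Neither quantity changes when $\Sigma$ is rescaled, and $H_\varepsilon$ is finite by compactness. If $P$ is uniform on $n$ points, then $H_\varepsilon\le\log(n/\varepsilon)$. If $P(\mathbb B(x,\rho\Delta))\ge(c\rho)^{d_0}$ for all $x$ in the support and $\rho\le1$, with $d_0\ge1$, then $H_\varepsilon=O(d_0\log(100/(c\varepsilon)))$.

### 4.2 Look-Ahead Guidance Alone Can Be Trapped

**Proposition 1 (Failure at Every Strength).** Let $P$ give masses proportional to $1,1,\kappa$ to the points $(0,0)$, $(2,-1)$, $(6,1)$, where $0<\kappa<1/20$. Let $f(x)=g^\top x$ with $g=(0,1)$, so that $f^*=1$. For every $y\ge0$ and every bounded measurable $\beta\ge0$, the output law $Q$ under $\mathtt G_{loss}$ satisfies

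$$f(\mu(Q))\le2(20\kappa)^{1/4}.$$

The proof is in Appendix A. The gradient of $f$ is constant, so updating it as in Algorithm 1 of [1] cannot help. The guidance pushes away from the common bad point $(2,-1)$, and this moves it away from the rare optimum as well.

### 4.3 Secant Guidance and Its Implementation

The Jacobian of the denoiser hardly sees points of small posterior mass. Averaging it along a segment repairs this.

**Definition 1 (Secant Guidance).** For $\theta\in\mathbb R^D$, let

$$\mathtt G_\theta(x,t)=\frac{\alpha_t}{h_t}\Big[m_t\Big(x+\frac{h_t}{\alpha_t}\theta\Big)-m_t(x)\Big]=\int_0^1\nabla m_t\Big(x+r\frac{h_t}{\alpha_t}\theta\Big)\theta\,dr .$$

For a linear score, this is the limit of $\mathtt G_{loss}$ with $g=\theta$, $y=1/(2\beta)$ and $\beta\to0$. It needs no backpropagation.

**Lemma 1 (Exact Tilting; see [7]).** Under Assumption 1, $\mathtt G_\theta$ takes values in $\mathcal V$, its output law is $P_\theta$, and

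$$\mu(P_\theta)=\nabla\Lambda(\theta)=\lim_{T\to\infty}m_T(h_T\theta/\alpha_T). \tag{2}$$

*Proof.* The denoiser takes values in $\mathcal V$. The drift in (1) is $\mathsf m(Y_u+\theta,u)$, which is the unguided drift of the model $P_\theta$. Finally, $m_T(h_T\theta/\alpha_T)=\mathsf m(\theta,\alpha_T^2/h_T)$, which tends to $\mathsf m(\theta,0)$ by dominated convergence. ∎

**Remark.** By (2), the output mean costs one denoiser evaluation at the top noise level. For finite $T$, with the backward process started at the origin, the lemma holds without the limit once $P$ is replaced by $P_{0,\alpha_T^2/h_T}$.

## 5 Guided Diffusion as an Accelerated Optimizer

### 5.1 Accelerated Guidance with a Frozen Score

**Algorithm 1 (Accelerated Secant Guidance).**

1. **Input:** the pre-trained score, $f$, $L$, a weight $\lambda\ge0$, and $K\ge1$.
2. **Initialize:** $S_0=0$, $\theta_0=0$ and $\mu_0=z_0=\mu(P)$.
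3. **For** $k=1,\dots,K$:
   - Let $a_k>0$ solve $La_k^2=(S_{k-1}+a_k)(1+\lambda S_{k-1})$, and set $S_k=S_{k-1}+a_k$.
   - Query $g_k=\nabla f(x_k)$ at $x_k=(S_{k-1}\mu_{k-1}+a_kz_{k-1})/S_k$.
   - Set $\theta_k=(1+\lambda S_k)^{-1}\sum_{j\le k}a_jg_j$, and evaluate $z_k=\mu(P_{\theta_k})$ by (2).
   - Set $\mu_k=(S_{k-1}\mu_{k-1}+a_kz_k)/S_k$.
4. **Output:** the sampler that draws $k$ with probability $a_k/S_K$ and generates with guidance $\mathtt G_{\theta_k}$.

The loop is deterministic and uses $K$ gradients and $K+1$ denoiser evaluations. Each sample then costs one backward trajectory. The output law is $Q_K=S_K^{-1}\sum_ka_kP_{\theta_k}$. It has mean $\mu_K$ and the same support as $P$.

### 5.2 Convergence to Regularized Optima for Every Weight

For a law $Q$ with $\mathrm{KL}(Q\|P)<\infty$, define $F_\lambda(Q)=f(\mu(Q))-\lambda\,\mathrm{KL}(Q\|P)$.

**Theorem 1 (Regularized Optimum in Distribution).** Let Assumptions 1 and 2 hold, and let $\lambda>0$. Then $F_\lambda$ has a unique maximizer $Q^*_\lambda$, whose mean $x^*_\lambda$ maximizes $f-\lambda I$. Algorithm 1 satisfies

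$$\tfrac12\|\mu_K-x^*_\lambda\|^2\le\mathrm{KL}(Q_K\|Q^*_\lambda)\le\frac L\lambda\,I(x^*_\lambda)\Big(1+\sqrt{\lambda/L}\Big)^{1-K}.$$

**Remarks.** **(1)** For a linear score, $x^*_\lambda$ is the regularized maximizer in Theorem 2 of [1]. The restriction $\lambda>L$ there is therefore not a limit on guidance as such.

**(2)** When $\lambda>L$, the factor $(L/\lambda)^K$ of [1] also extends to our setting. Since $0\preceq\nabla^2\Lambda\preceq\Sigma$, the plain update $\theta\mapsto\nabla f(\nabla\Lambda(\theta))/\lambda$ contracts $\|\cdot\|_*$ by $L/\lambda$.

### 5.3 Convergence to Global Optima at the Optimal Rate

**Theorem 2 (Global Optimum without Fine-Tuning).** Under Assumptions 1 and 2, Algorithm 1 with $\lambda=0$ satisfies

$$f(x)-f(\mu_K)\le\frac{4L\,I(x)}{(K+1)^2}\qquad\text{for every }x\in\mathcal V. \tag{3}$$

In particular:

(a) For a linear score and any maximizer $x^*$ of $f$ on $\mathcal V$,
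$$f(x^*)-f(\mu_K)\le\frac{2L\,\|x^*-\bar\mu\|^2_{\bar\Sigma^{-1}}}{(K+1)^2}.$$

(b) For compactly supported $P$, run the algorithm with $L\Delta^2/4$ in place of $L$. For every $\varepsilon\in(0,1)$, we have $f^*-f(\mu_K)\le\Gamma\varepsilon$ once $K\ge\sqrt{2H_\varepsilon/\varepsilon}$. If $P$ is uniform on $n$ points, then $f^*-f(\mu_K)\le L\Delta^2\log n/(K+1)^2$.

Part (a) holds under the hypotheses of Theorem 3 of [1]. It replaces $\tilde O(1/K)$ by $O(1/K^2)$, with no logarithm and no failure probability. Neither of the two oracles can be used more sparingly.

**Theorem 3 (Lower Bound for Each Oracle).** Let $D\ge4K+8$. Suppose a deterministic method returns $\hat x\in\mathbb R^D$ after either

(a) at most $K$ evaluations of $(f,\nabla f)$, with full knowledge of $P$; or

(b) at most $K$ evaluations of the score or of (2), with full knowledge of $f$.

Then there is an instance of Assumptions 1 and 2, with Gaussian $P$ and a maximizer $x^*$ of $f$ on $\mathcal V$, such that

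$$f(x^*)-f(\Pi_{\mathcal V}\hat x)\ge\frac{L\,I(x^*)}{4(K+2)^2}>0 .$$

Part (a) is the classical bound [16] in our notation. Theorems 1–3 are proved in Appendix B.

## 6 Look-Ahead Guidance with Fine-Tuning for Global Optimization

Proposition 1 shows that $\mathtt G_{loss}$ can fail with a frozen score. We now show that fine-tuning overcomes this for every compactly supported model.

### 6.1 Fine-Tuning over an Unrestricted Score Class

**Algorithm 2 (Adaptive Fine-Tuning, from [1]).**

1. **Initialize:** $Q_0=P$, the law of the unguided model.
2. **For** $k=0,\dots,K-1$:
   - Draw $B$ independent samples from $Q_k$, with empirical law $\hat Q_k$ and mean $\bar z_k$.
   - Query $g_k=\nabla f(\bar z_k)$.
   - Refit the score on batches $0,\dots,k$ by denoising score matching, with weights $w_{k,i}\ge0$ summing to one.
   - Let $Q_{k+1}$ be the output law of the refitted model under $\mathtt G_{loss}$ with parameters $g_k,y_k,\beta$.
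3. **Output:** the last guided model, with mean $\mu_K=\mu(Q_K)$.

In [1] the refit changes only the bias of a linear score. Here it ranges over all functions. Conditional expectation minimizes squared error, so the refitted score is the score of

$$M_k=\sum_{i\le k}w_{k,i}\hat Q_i .$$

### 6.2 Fine-Tuning Overcomes the Guidance Bias

**Theorem 4 (Global Optimum for Every Compactly Supported Model).** Let $P$ be compactly supported and let Assumption 2 hold. For every $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$, there are explicit weights, targets and a constant strength $\beta$, with

$$K=O\Big(\frac{H_\varepsilon^2\log^2(1/\varepsilon)}{\varepsilon}\Big),\qquad B=e^{O(H_\varepsilon)}\log\frac{2d}\delta ,$$

such that Algorithm 2 satisfies $f^*-f(\mu_K)\le\Gamma\varepsilon$ with probability at least $1-\delta$. All generated samples lie in $\operatorname{supp}P$ almost surely. The implied constants are absolute.

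**Remarks.** **(1)** Pre-training on $n$ points over the unrestricted class yields their empirical law. The rate is then $\tilde O(\log^2n/K)$ in every dimension, with batches polynomial in $n/\varepsilon$. Under the small-ball condition of Section 4.1, the rate is $\tilde O(d_0^2/K)$ and the batch size is exponential in $d_0$.

**(2)** The learner need not memorize its batches. The proof applies unchanged if each refit returns the score of any law on $\mathcal C$ within total variation $\chi=e^{-\Theta(H_\varepsilon)}$ of $\sum_iw_{k,i}Q_i$, with $\chi$ as in Appendix C.2.

**Proof Sketch.** A round with step size $\eta$ multiplies the law by roughly $e^{\eta g^\top x}$. It also penalizes each point by the quadratic variation of the predicted reward along trajectories ending there. The worst-case penalty has order $\eta^2$, which would force small steps and give only a $K^{-1/2}$ rate.

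We show that the penalty depends only on the range of $g^\top x$ outside a set of negligible mass. When the optimality gap is $\sigma^2$, a short run of rounds prunes the model so that this range is $\tilde O(\sigma)$. The penalty then has order $\eta^2\sigma^2$, up to factors of $H_\varepsilon$ and logarithms, while the gain has order $\eta\sigma^2$. One step size therefore works at every scale. Appendix C gives the full proof.

## 7 Conclusion

The optimization view of guided diffusion extends well beyond linear scores. A general model regularizes through its Cramér transform, and secant guidance attains the optimal accelerated rate with the score frozen. Look-ahead guidance can be trapped, but fine-tuning makes it converge for every compactly supported model. We do not treat time discretization or networks that are not the score of any law. Our objective is $f$ at the output mean, which for nonlinear $f$ may exceed the average reward of a sample. We do not know whether the rate in Theorem 4 is the best possible for Algorithm 2.

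## Appendix A: Additional Materials for Section 4

**Proof of Proposition 1.** Call the three points $x_0,x_1,x_2$, in the order listed.

In the unguided process, $r_u=g^\top\mathsf m(Y_u,u)$ is a bounded martingale. Hence $\int2\beta(y-r)\,dr$ has uniformly bounded conditional remaining quadratic variation, so it is a continuous BMO martingale. The stochastic exponential of such a martingale is uniformly integrable [20, Theorem 2.3]. By Girsanov's theorem and (1), the guided output exists and is almost surely one of the three points.

Now consider the guided process. Let $\pi_i=P_{Y_u,u}(\{x_i\})$ and $\ell_i=\log(\pi_2/\pi_i)$ for $i=0,1$. Then $\ell_i(0)=\log\kappa$ and

$$d\ell_i=(x_2-x_i)^\top dY_u-\tfrac12\big(|x_2|^2-|x_i|^2\big)du .$$

Let $\tau$ be the first time that $\max(\ell_0,\ell_1)=-\log20$. Before $\tau$ we have $\pi_2\le\min(\pi_0,\pi_1)/20$, so $y-g^\top\mathsf m=y+\pi_1-\pi_2\ge0$. Since $\mathsf C=\sum_{i<j}\pi_i\pi_j(x_i-x_j)(x_i-x_j)^\top$, we also have

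$$\begin{aligned}(x_2-x_0)^\top\mathsf Cg&=-11\pi_0\pi_1+37\pi_0\pi_2+52\pi_1\pi_2\le0,\\(x_2-x_1)^\top\mathsf Cg&=-6\pi_0\pi_1+26\pi_0\pi_2+40\pi_1\pi_2\le0 .\end{aligned}$$

So the guidance adds a nonpositive drift to both $\ell_i$. The remaining drifts are $11\pi_1+37\pi_2-37/2$ and $6\pi_1+26\pi_2-16$, each at most $-5$. The quadratic variation rates are $37$ and $20$.

Since $-5/4+37/32<0$, each $e^{\ell_i/4}$ stopped at $\tau$ is a supermartingale. The maximal inequality gives $\mathbb P(\tau<\infty)\le2(20\kappa)^{1/4}$. If the output is $x_2$, then $\ell_0(u)/u\to37/2$, so $\tau<\infty$. Finally, $f(\mu(Q))\le Q(\{x_2\})$. ∎

## Appendix B: Additional Materials for Section 5

### B.1 Two Auxiliary Results

**Lemma 2.** Under Assumption 1, if $\mathrm{KL}(Q\|P)<\infty$, then for every $\theta$,

$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P_\theta)+\theta^\top\mu(Q)-\Lambda(\theta), \tag{4}$$

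$$I(\mu(Q))\le\mathrm{KL}(Q\|P),\qquad\tfrac12\|\mu(Q)-\mu(P_\theta)\|^2\le\mathrm{KL}(Q\|P_\theta). \tag{5}$$

*Proof.* The law $Q$ has a mean, because its divergence from $P$ is finite and $P$ has exponential moments. Identity (4) follows from the density of $P_\theta$, and it implies the first inequality in (5).

Apply (4) at $\theta$ and at $\theta+v$, and use $\nabla^2\Lambda\preceq\Sigma$:

$$\mathrm{KL}(Q\|P_\theta)\ge v^\top\mu(Q)-\Lambda(\theta+v)+\Lambda(\theta)\ge v^\top\big(\mu(Q)-\mu(P_\theta)\big)-\tfrac12\|v\|_*^2 .$$

Maximizing over $v$ gives the second inequality. ∎

**Proposition 2.** Under Assumptions 1 and 2, for $\lambda\ge0$ and $I(x)<\infty$, Algorithm 1 satisfies

$$f(x)-\lambda I(x)-F_\lambda(Q_K)\le\frac{I(x)}{S_K},\qquad LS_K\ge\max\Big\{\frac{(K+1)^2}4,\ \big(1+\sqrt{\lambda/L}\big)^{K-1}\Big\}. \tag{6}$$

*Proof.* Let $\hat f_j(x)=f(x_j)+g_j^\top(x-x_j)$, so that $\hat f_j\ge f$ on $\mathcal V$. Define

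$$\Psi_k(Q)=\sum_{j\le k}a_j\hat f_j(\mu(Q))-(1+\lambda S_k)\mathrm{KL}(Q\|P),\qquad\Psi_k^*=\Psi_k(P_{\theta_k}).$$

By (4) and the definition of $\theta_k$,

$$\Psi_k(Q)=\Psi_k^*-(1+\lambda S_k)\mathrm{KL}(Q\|P_{\theta_k}). \tag{7}$$

Put $\mathcal D_k=\sum_{j\le k}a_j\mathrm{KL}(P_{\theta_j}\|P)$. We claim that $\Psi^*_k+\lambda\mathcal D_k\le S_kf(\mu_k)$. Both sides vanish at $k=0$. For $k\ge1$, (7), (5) and the induction hypothesis give

$$\begin{aligned}\Psi_k^*+\lambda\mathcal D_k&=\Psi_{k-1}(P_{\theta_k})+\lambda\mathcal D_{k-1}+a_k\hat f_k(z_k)\\&\le S_{k-1}f(\mu_{k-1})+a_k\hat f_k(z_k)-\tfrac12(1+\lambda S_{k-1})\|z_k-z_{k-1}\|^2\\&\le S_k\Big[\hat f_k(\mu_k)-\tfrac L2\|\mu_k-x_k\|^2\Big]\le S_kf(\mu_k).\end{aligned}$$

The third line uses $f\le\hat f_k$, the identity $\mu_k-x_k=(a_k/S_k)(z_k-z_{k-1})$ and the equation for $a_k$, followed by smoothness. This proves the claim.

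By convexity, $\mathcal D_K\ge S_K\mathrm{KL}(Q_K\|P)$, so $\Psi^*_K\le S_KF_\lambda(Q_K)$. On the other hand, $\Lambda(\theta_K)\ge\theta_K^\top x-I(x)$ gives

$$\Psi_K^*=\sum_{j\le K}a_j\hat f_j(0)+(1+\lambda S_K)\Lambda(\theta_K)\ge S_Kf(x)-(1+\lambda S_K)I(x).$$

This proves the first part of (6).

For the second part, $S_1=1/L$. From $La_k^2\ge S_k$ we get $\sqrt{S_k}-\sqrt{S_{k-1}}\ge a_k/(2\sqrt{S_k})\ge1/(2\sqrt L)$. From $La_k^2\ge\lambda S_{k-1}^2$ we get $S_k\ge(1+\sqrt{\lambda/L})S_{k-1}$. ∎

### B.2 Proof of Theorem 1

The function $I$ is convex and lower semicontinuous, and it vanishes at $\mu(P)$. Since $\nabla^2\Lambda\preceq\Sigma$, it satisfies $I(x)\ge\frac12\|x-\mu(P)\|^2$. Hence $f-\lambda I$ attains its maximum on $\mathcal V$ at some $x^*_\lambda$.

At this point, $\theta^*=\nabla f(x^*_\lambda)/\lambda$ is a subgradient of $I$. By conjugacy, $x^*_\lambda=\nabla\Lambda(\theta^*)$ and $I(x_\lambda^*)=\theta^{*\top}x^*_\lambda-\Lambda(\theta^*)$. Concavity of $f$ and (4) now give, for every $Q$,

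$$F_\lambda(Q)\le f(x^*_\lambda)-\lambda I(x^*_\lambda)-\lambda\,\mathrm{KL}(Q\|P_{\theta^*}),$$

with equality at $Q=P_{\theta^*}$. Thus $Q^*_\lambda=P_{\theta^*}$ is the unique maximizer. Take $Q=Q_K$ and apply (6) and (5). ∎

### B.3 Proof of Theorem 2

Inequality (3) is (6) with $\lambda=0$. Part (a) follows from the Gaussian formula for $I$.

For (b), every law on $\mathcal C$ has $\operatorname{Var}(v^\top X)\le\Delta^2\|v\|_*^2/4$. We may therefore replace $\Sigma$ by $(\Delta^2/4)\Sigma$, which replaces $L$ by $L\Delta^2/4$. The right side of (3) becomes $L\Delta^2I(x)/(K+1)^2$.

Write a maximizer on $\mathcal C$ as a convex combination $x^*=\sum_i\nu_ix_i$ of points of $\operatorname{supp}P$. Let $Q=\sum_i\nu_iP(\cdot\mid\mathbb B(x_i,\varepsilon\Delta/100))$. Then $f(\mu(Q))\ge f^*-\Gamma\varepsilon/100$, and $I(\mu(Q))\le H_\varepsilon$ by (5) and convexity. Taking $x=\mu(Q)$ gives

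$$f^*-f(\mu_K)\le\Gamma\varepsilon/100+\Gamma H_\varepsilon/(K+1)^2\le\Gamma\varepsilon .$$

If $P$ is uniform on $n$ points, every law on those points has divergence at most $\log n$ from $P$. Hence $I(x^*)\le\log n$. ∎

### B.4 Proof of Theorem 3

Let $n=K+2$. Fix a subspace of dimension $2K+4$ with projector $\Pi$. Given orthonormal vectors $e_0,\dots,e_{n-1}$ in it and $e'_0,\dots,e'_n$ in its complement, set

$$v_i=\tfrac12(e_{i-1}-e_i+e'_{i-1}+e'_i)\quad(1\le i<n),\qquad v_n=\tfrac12(e_{n-1}+e'_{n-1})+\tfrac1{\sqrt2}e'_n .$$

These vectors are orthonormal. Let $f_0(x)=-\frac L2|\Pi x-e_0|^2$. The point $x^*=2\sum_iv_i$ has $f_0(x^*)=0$ and $\frac12|x^*|^2=2n$.

If $x\in\operatorname{span}(v_1,\dots,v_{n-1})$, the coordinates of $\Pi x-e_0$ along $e_0,\dots,e_{n-1}$ sum to $-1$. By Cauchy–Schwarz,

$$f_0(x^*)-f_0(x)\ge\frac L{2n}=\frac{L\cdot\frac12|x^*|^2}{4n^2}. \tag{8}$$

Let $q_1,\dots,q_K$ be the query points, and put $q_{K+1}=\hat x$.

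*Case (b).* Fix $e_0$ and $e_0'$, and reveal $f=f_0$. Let $\mathcal V=\operatorname{span}(v_1,\dots,v_n)$, $P=\mathcal N(0,\Pi_{\mathcal V})$ and $\Sigma=\Pi_{\mathcal V}$. The answer to a query at $q$ is determined by $q$, the noise level and $\Pi_{\mathcal V}q$.

On receiving $q_j$, choose $e_j,e'_j$ orthogonal to $q_1,\dots,q_j$. At the end, choose $e_n'$ orthogonal to every $q_j$. The dimension permits these choices. Then $v_i\perp q_j$ for $i>j$, so $\Pi_{\mathcal V}q_j=\sum_{i\le j}(v_i^\top q_j)v_i$ uses only vectors already chosen. All answers are thus consistent with the final instance. Moreover, $\Pi_{\mathcal V}\hat x\in\operatorname{span}(v_1,\dots,v_{n-1})$. Since $I(x)=|x|^2/2$ on $\mathcal V$, (8) is the claim.

*Case (a).* Fix all the $v_i$, and reveal $P=\mathcal N(0,I_D)$. Let $f(x)=f_0\big(\sum_i(\tilde v_i^\top x)v_i\big)$, where the orthonormal vectors $\tilde v_i$ are chosen in turn, orthogonal to all $q_j$ with $j\le i$.

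At $q_j$, the residual inside $f_0$ lies in $\operatorname{span}(e_0,\dots,e_{j-1})$. So the value and gradient there depend only on $\tilde v_1,\dots,\tilde v_j$. Finally, $\tilde v_n\perp\hat x$, and (8) applies with the maximizer $2\sum_i\tilde v_i$. ∎

## Appendix C: Additional Materials for Section 6

Replace $\Sigma$ by $\Delta^2\Sigma$ and $f$ by $f/\Gamma$. This leaves the diffusion and $H_\varepsilon$ unchanged, and only rescales $\beta$ and $y_k$. Now $\mathcal C$ has diameter $1$, $L\le1$, and $\|\nabla f\|_*\le1$ on $\mathcal C$. The gap $\gamma=f^*-f$ is convex and $1$-Lipschitz on $\mathcal C$. We must show that $\gamma(\mu_K)\le\varepsilon$.

### C.1 One Round of Look-Ahead Guidance

**Lemma 3.** Let $M$ be a law on $\mathcal C$ with mean $z$. Let $\|g\|_*\le1$ and $0<\eta\le1/2$, and put $\psi(x)=g^\top(x-z)$. Let $Q$ be the output law of the model $M$ under $\mathtt G_{loss}$ with $\beta=\eta^2/8$ and $y=g^\top z+4/\eta$. Then $Q\ll M$, and the following hold.

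(a) For every Borel set $E\subseteq\mathcal C$, $Q(E)\le e^{\eta\sup_E\psi}M(E)$.

(b) Let $b>0$ and $M(U)=e^{-\ell}>0$. If $|\psi|\le b$ on $U$ and $M(|\psi|>b)\le b^3M(U)$, then
$$\log Q(U)\ge\log M(U)+\eta\inf_U\psi-10\eta^2b^2(\ell+1).$$

(c) $\gamma(\mu(Q))\le\gamma(z)+\frac\eta8\|g-\nabla f(z)\|_*^2$.

*Proof.* Work with the unguided process for $M$, with output $X$. The process $r_u=\mathbb E[\psi(X)\mid\mathcal F_u]$ is a continuous martingale with $r_0=0$, $|r_u|\le1$ and $dr=(\mathsf Cg)^\top dW$.

Suppose $|r|\le c$ up to a stopping time $\tau$. By Itô's formula, $\cos(r/c)\,e^{\langle r\rangle/(2c^2)}$ stopped at $\tau$ is a positive local martingale. Hence

$$\mathbb E\,e^{\langle r\rangle_\tau/(2c^2)}\le1/\cos1<2. \tag{9}$$

Put $\varphi(r)=\eta r-\eta^2r^2/8$. By (1), the guidance drift is $\varphi'(r)\mathsf Cg$. On $[-1,1]$ we have

$$\tfrac34\eta\le\varphi'\le\tfrac54\eta\le1,\qquad0\le\varphi'^2+\varphi''\le2\eta^2 .$$

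The guided drift is bounded and Lipschitz, because $M$ has compact support. Inequality (9) with $c=1$ gives Novikov's condition on $[0,\infty]$. By Girsanov's theorem and Itô's formula, the guided path law has density

$$\mathcal Z=\exp\Big(\varphi(\psi(X))-\frac12\int_0^\infty(\varphi'^2+\varphi'')(r_u)\,d\langle r\rangle_u\Big). \tag{10}$$

Thus $Q(E)=\mathbb E[\mathcal Z\,\mathbf 1_{X\in E}]$. Since $\mathcal Z\le e^{\eta\psi(X)}$, part (a) follows.

For (b), Jensen's inequality gives

$$\log\frac{Q(U)}{M(U)}\ge\eta\inf_U\psi-\frac{\eta^2b^2}8-\eta^2\,\mathbb E[\langle r\rangle_\infty\mid X\in U].$$

Let $\tau$ be the first time that $|r|=2b$. By (9) and Jensen's inequality,

$$\mathbb E[\langle r\rangle_\tau\mid X\in U]\le8b^2\log(2e^\ell)\le8b^2(\ell+1).$$

Next, $|r_u|\le b+q_u$, where $q_u=\mathbb P(|\psi(X)|>b\mid\mathcal F_u)$. The maximal inequality gives $\mathbb P(\tau<\infty)\le q_0/b\le b^2M(U)$. Therefore

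$$\mathbb E[\langle r\rangle_\infty-\langle r\rangle_\tau]=\mathbb E[r_\infty^2-r_\tau^2]\le\mathbb P(\tau<\infty)\le b^2M(U).$$

This part contributes at most $b^2$ after conditioning on $X\in U$. Adding the terms proves (b).

For (c), write $\mathbb E'$ for expectation under the guided law, and put $v=\mu(Q)-z$. Since $\mathcal Z$ is bounded, $\mathbb E'\langle r\rangle_\infty<\infty$. Girsanov's theorem and data processing give

$$g^\top v=\mathbb E'\!\int\varphi'\,d\langle r\rangle,\qquad\mathrm{KL}(Q\|M)\le\frac12\mathbb E'\!\int\varphi'^2\,d\langle r\rangle\le\frac{5\eta}8\,g^\top v .$$

As $\mathcal C$ has diameter $1$, Pinsker's inequality yields $2\|v\|^2\le\mathrm{KL}(Q\|M)$. So $g^\top v\ge3\|v\|^2/\eta$. With $\omega=\|g-\nabla f(z)\|_*$, smoothness gives

$$f(\mu(Q))-f(z)\ge\Big(\frac3\eta-\frac12\Big)\|v\|^2-\omega\|v\|\ge\frac2\eta\|v\|^2-\omega\|v\|\ge-\frac{\eta\omega^2}8 .\qquad∎$$

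### C.2 Choice of Parameters

Write $H=H_\varepsilon$; any upper bound on it also works. For a large absolute constant $c_0$, set

$$J=\lceil\log_4(1/\varepsilon)\rceil,\qquad\sigma_j=2^{-j},\qquad\zeta_j=140J\sigma_j,\qquad R=c_0H,$$

$$\eta=\frac1{8000(140J)^2R},\quad w=e^{-R/4},\quad\chi=e^{-3R},\quad N_j=\Big\lceil\frac{50R}{\eta\sigma_j^2}\Big\rceil,\quad n_j=\Big\lceil\frac{6R}{\eta\zeta_{j+1}}\Big\rceil .$$

Then $\sigma_J^2\le\varepsilon<\sigma_j^2$ for $j<J$. The number of rounds is

$$K=\sum_{j<J}(N_j+n_j)=O(R^2J^2/\varepsilon),$$

as stated in the theorem. Since $H\ge1$, $J\le2H$ and $1/\varepsilon\le e^H$, we have $K/(\eta\varepsilon)=O(R^7e^{2R/c_0})$. We may therefore fix $c_0\ge32$ so that

$$1000Kw\le\eta\varepsilon,\qquad H+J\log32\le R/4. \tag{11}$$

Write $\mu_k=\mu(Q_k)$ and $z_k=\mu(M_k)$. Every round uses $\beta=\eta^2/8$ and $y_k=g_k^\top z_k+4/\eta$.

The rounds form epochs $j=0,\dots,J-1$. If epoch $j$ starts at round $a$, put $c=a+N_j$ and $a'=c+n_j$. The next epoch starts at $a'$. The weights are as follows, and they are added when $k=a$.

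| Rounds | Name | Weight on batch $k$ | Weight on batch $a$ |
|---|---|---|---|
| $a\le k<c$ | search | $1-w$ | $w$ |
| $k=c$ | merge | $15/16$ | $1/16$ |
| $c<k<a'$ | prune | $1$ | $0$ |

### C.3 Estimates for a Single Round

Let $x^*$ maximize $f$ on $\mathcal C$. Put $g^*=\nabla f(x^*)$ and $\xi(x)=g^{*\top}(x^*-x)$. By optimality, $0\le\xi\le1$ on $\mathcal C$. The standard inequality for smooth convex functions [16, Theorem 2.1.5], applied to $-f$, gives

$$\gamma(x)\ge\xi(x)+\tfrac12\|\nabla f(x)-g^*\|_*^2 . \tag{12}$$

By Carathéodory's theorem, $x^*=\sum_i\nu_ix_i$ for at most $d+1$ points of $\operatorname{supp}P$, with positive weights summing to one. Each of these points has $\xi(x_i)=0$. Define

$$U_i=\mathcal C\cap\mathbb B(x_i,\varepsilon/100),\qquad E_j=\{x\in\mathcal C:\xi(x)>\zeta_j\}\quad(0\le j\le J).$$

Then $P(U_i)\ge e^{-H}$, $E_0=\varnothing$, and $U_i\cap E_j=\varnothing$.

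**Sampling error.** Take $B=\lceil4\chi^{-2}\log(2K(d+J+3)/\delta)\rceil$. With probability at least $1-\delta$, for every $k<K$ and every $E$ among the sets $U_i,E_j$,

$$\|\bar z_k-\mu_k\|\le\chi,\qquad\Big\|z_k-\sum_lw_{k,l}\mu_l\Big\|\le\chi,\qquad\Big|M_k(E)-\sum_lw_{k,l}Q_l(E)\Big|\le\chi. \tag{13}$$

To see this, condition on the past. Hoeffding's inequality gives $|\hat Q_k(E)-Q_k(E)|\le\chi$ except with probability $2e^{-2B\chi^2}$. Also $\mathbb E\|\bar z_k-\mu_k\|\le B^{-1/2}\le\chi/2$, so McDiarmid's inequality gives the first bound except with probability $e^{-B\chi^2/2}$. A union bound and averaging yield (13).

The rest of the proof is deterministic. It uses only (13) and the fact that $M_k$ is a law on $\mathcal C$.

**Search and prune rounds.** In these rounds, $\|z_k-\mu_k\|\le2w$ and $\|z_k-\bar z_k\|\le3w$. Lemma 3(c) therefore gives

$$\max\{\gamma(z_k),\ \gamma(\bar z_k),\ \gamma(\mu_{k+1})\}\le\gamma(\mu_k)+3w. \tag{14}$$

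By (11), these increments total at most $\varepsilon/200$ over the whole run. Since $\chi\le we^{-R}$, we also have

$$Q_k(U_i)\ge e^{-R}\ \Longrightarrow\ M_k(U_i)\ge(1-2w)Q_k(U_i)\ge e^{-3w}Q_k(U_i). \tag{15}$$

**Rounds with a small gap.** Say that round $k$ has *level $j$* if $\gamma(z_k)$ and $\gamma(\bar z_k)$ are both at most $2\sigma_j^2$. Level $j+1$ implies level $j$.

Let $\psi_k(x)=g_k^\top(x-z_k)$. At level $j$, (12) gives $\|g_k-g^*\|_*\le2\sigma_j$ and $\xi(z_k)\le2\sigma_j$. Hence

$$|\psi_k(x)+\xi(x)|=|\xi(z_k)+(g_k-g^*)^\top(x-z_k)|\le4\sigma_j\qquad(x\in\mathcal C). \tag{16}$$

By Lemma 3(a), a round of level $j$ satisfies

$$Q_{k+1}(E_j)\le e^{-\eta\zeta_j/2}M_k(E_j). \tag{17}$$

Suppose in addition that $j<J$, $M_k(U_i)\ge e^{-R}$ and $M_k(E_j)\le e^{-2R}$. Then Lemma 3(b) applies to $U_i$ with $b=2\zeta_j$. Indeed, $|\psi_k|\le b$ outside $E_j$ by (16), and $b^3\ge\varepsilon^{3/2}\ge e^{-R}$. The error term in the lemma is at most $80\eta^2\zeta_j^2R=\eta\sigma_j^2/100$. The radius of $U_i$ is at most $\sigma_j^2/100$. Thus

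$$\log Q_{k+1}(U_i)\ge\log M_k(U_i)+\eta\psi_k(x_i)-\eta\sigma_j^2/50. \tag{18}$$

### C.4 Proof of Theorem 4

We prove by induction on $j\le J$ that, at the first index $a$ of epoch $j$ (with $a=K$ when $j=J$),

$$\gamma(\mu_a)\le\sigma_j^2,\qquad Q_a(E_j)\le(a+1)\chi,\qquad\min_i\log Q_a(U_i)\ge-H-j\Big(\log32+\frac R{4J}\Big). \tag{19}$$

By (11), the last bound implies $Q_a(U_i)\ge e^{-R/2}$. All three statements hold for $j=0$. Assume that they hold for some $j<J$.

**Step 1: Search reduces the gap.** By (14), every search round has level $j$. Induction on $k$, using (13) and (17), gives

$$Q_k(E_j)\le(k+1)\chi,\qquad M_k(E_j)\le(k+2)\chi\le e^{-2R}. \tag{20}$$

The weight on batch $a$ ensures that $M_k(U_i)\ge we^{-R/2}-\chi\ge e^{1-R}$. So (18) applies in every search round. Since $\psi_k\ge-1$, it gives $Q_{k+1}(U_i)\ge e^{-R}$.

Let $\Phi_k=\sum_i\nu_i\log Q_k(U_i)$, which lies in $[-R,0]$ for $a\le k\le c$. By concavity,

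$$\sum_i\nu_i\psi_k(x_i)=g_k^\top(x^*-z_k)\ge\gamma(\bar z_k)-3w\ge\gamma(\mu_k)-4w.$$

Combining this with (15), (18) and (11) yields

$$\Phi_{k+1}-\Phi_k\ge\eta\gamma(\mu_k)-\eta\sigma_j^2/50-5w\ge\eta\big(\gamma(\mu_k)-\sigma_j^2/40\big).$$

Summing over the $N_j$ search rounds shows that one of them has $\gamma(\mu_k)\le\sigma_j^2/40+\sigma_j^2/50$. By (14), $\gamma(\mu_c)\le\sigma_j^2/20$.

**Step 2: Merging and pruning keep the gap small.** By convexity and (13),

$$\gamma(z_c)\le\frac{15}{16}\cdot\frac{\sigma_j^2}{20}+\frac{\sigma_j^2}{16}+\chi\le\frac{\sigma_{j+1}^2}2 .$$

The same bound holds for $\gamma(\bar z_c)$. Then (12) gives $\|g_c-\nabla f(z_c)\|_*\le2\sigma_{j+1}$, and Lemma 3(c) gives $\gamma(\mu_{c+1})\le\frac34\sigma_{j+1}^2$.

By (14), all rounds $c\le k<a'$ have level $j+1$, and $\gamma(\mu_{a'})\le\sigma_{j+1}^2$. This is the first statement of (19) for $j+1$. These rounds also have level $j$, so (20) continues to hold for them.

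**Step 3: Pruning removes $E_{j+1}$.** Apply (17) at level $j+1$ in these $n_j$ rounds, starting from $M_c(E_{j+1})\le1$. With (13), this gives

$$Q_{a'}(E_{j+1})\le e^{-n_j\eta\zeta_{j+1}/2}+(n_j-1)\chi\le n_j\chi\le(a'+1)\chi .$$

This is the second statement.

**Step 4: The sets $U_i$ survive.** The merge gives $M_c(U_i)\ge Q_a(U_i)/16-\chi\ge Q_a(U_i)/32$. By (16) at level $j+1$, we have $\psi_k(x_i)\ge-4\sigma_{j+1}$ for $c\le k<a'$.

As long as the mass of $U_i$ is at least $e^{-R}$, (15) and (18) show that each of these rounds lowers its logarithm by at most

$$4\eta\sigma_{j+1}+\eta\sigma_j^2/50+3w\le5\eta\sigma_{j+1}.$$

Since $n_j\le7R/(\eta\zeta_{j+1})$, the total loss is at most $R/(4J)$. By (19) and (11), induction on $k$ then keeps the mass at least $e^{-R/2}$, so the estimate applies in every one of these rounds. We conclude that

$$\log Q_{a'}(U_i)\ge\log Q_a(U_i)-\log32-\frac R{4J},$$

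which gives the third statement.

At $j=J$, (19) yields $\gamma(\mu_K)\le\sigma_J^2\le\varepsilon$. Finally, $Q_{k+1}\ll M_k$ and $M_k$ is supported on earlier samples, so every generated sample lies in $\operatorname{supp}P$ almost surely. ∎
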